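# Learning Deterministic k-Occurrence Expressions from Their Short Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bex, Gelade, Neven, and Vansummeren proved that, for each fixed $k\ge 1$, deterministic regular expressions with at most $k$ occurrences of each symbol can be learned in the limit from positive data. Their learner takes time polynomial in the sample size and exponential in $k$ and the alphabet size. It normalizes expressions, discards equivalent ones, and orders the rest by language inclusion. We give a simpler proof, with a learner that never compares two candidates. It returns any candidate that accepts the sample and whose short words all belong to the sample. The proof also gives an explicit characteristic sample: for a target over $m$ symbols, the words of its language of length at most $2km$ suffice. In the worst case, no learner for this class can do with shorter words.

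## 1. INTRODUCTION

XML documents often come without a usable schema, so that one has to be reconstructed from the documents. In a Document Type Definition, the admissible sequences of children of an element are described by a regular expression, which the standard requires to be deterministic. A corpus shows only sequences that are admissible. The underlying task is therefore to learn a deterministic regular expression from positive examples.

Bex et al. [2010] showed that this is impossible in general, but possible once the number of occurrences of each symbol is bounded, as it tends to be in real schemas [Martens et al. 2006]. This article gives a simpler proof of their positive result.

### 1.1 Problem setting

We use the definitions of Bex et al. Let $\Sigma$ be a non-empty, possibly infinite, set of symbols.

**Definition 1.1.** *Regular expressions* are built from the constants $\emptyset$ and $\varepsilon$ and the symbols of $\Sigma$ by concatenation $r\cdot s$, union $r+s$, option $r?$, and one-or-more repetition $r^+$. The language of $r$ is denoted by $\mathcal L(r)$, and expressions with the same language are *equivalent*. An expression is a *$k$-ORE* if no symbol occurs in it more than $k$ times.

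The *size* of an expression is the number of nodes in its syntax tree, and its *positions* are its occurrences of symbols. It is *constant-free* if it contains neither $\emptyset$ nor $\varepsilon$. We write $\Sigma(r)$ and $\Sigma(L)$ for the sets of symbols occurring in an expression $r$ and in a language $L$, and $L^{\le j}$ for the set of words in $L$ of length at most $j$.

**Definition 1.2.** The *marking* $\overline r$ of $r$ is obtained by writing $a^{(i)}$ for the $i$th occurrence of each symbol $a$. We call $r$ *deterministic* if $ua^{(i)}v\in\mathcal L(\overline r)$ and $ua^{(j)}v'\in\mathcal L(\overline r)$ together imply $i=j$.

In particular, every 1-ORE is deterministic.

**Definition 1.3.** A *sample* is a finite set $S\subseteq\Sigma^*$, and its size is $\|S\|=\sum_{w\in S}(|w|+1)$. An algorithm $M$ that maps samples to members of a class $\mathcal R$ of expressions *learns $\mathcal R$ in the limit from positive data* if it is

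1. *sound*: $S\subseteq\mathcal L(M(S))$ for all samples $S$; and
2. *complete*: each $r\in\mathcal R$ has a *characteristic sample* $S_r\subseteq\mathcal L(r)$, meaning that $M(S)$ is equivalent to $r$ for all samples $S$ with $S_r\subseteq S\subseteq\mathcal L(r)$.

The class of all deterministic expressions has no such learner [Bex et al. 2010, Theorem 1.4], by an argument that goes back to Gold [1967]. Indeed, put $r_0=\varepsilon$ and $r_{j+1}=(a\cdot r_j)?$. These expressions are deterministic, and for large $j$ the sample $\mathcal L(r_j)=\{\varepsilon,a,\dots,a^j\}$ would force an output equivalent to both $r_j$ and $(a^+)?$. Bounding the number of occurrences removes this obstacle.

**Theorem 1.4.** *For every $k\ge1$ there is an algorithm $M$ with the following properties.*

1. *$M$ learns the deterministic $k$-OREs in the limit from positive data.*
2. *On a sample $S$ with $m=|\Sigma(S)|$, it runs in time $(m+5)^{8km}\cdot\mathrm{poly}(k,\|S\|)$.*
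3. *For every deterministic $k$-ORE $r$, the set $S_r=\mathcal L(r)^{\le 2k|\Sigma(r)|}$ is a characteristic sample.*

Items (1) and (2) are Theorem 3.1 of Bex et al. [2010], with the exponential factor written out. That factor is $2^{O(km\log(m+1))}$ both here and in their proof, which lists all expressions of length at most $10km$ over $m$ symbols. Item (3) is a by-product of our argument.

### 1.2 Outline and Contributions

The original proof has four stages.

- (i) A system of sixteen rewrite rules, a grammar for its normal forms, and an induction on that grammar bound the length of the candidates.
- (ii) Equivalence tests reduce the candidates to one per language.
- (iii) These are put in a linear order that extends language inclusion, and the learner returns the first one that accepts the sample.
- (iv) A characteristic sample is assembled from one refuting word for each predecessor of the target.

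We replace stages (ii)–(iv) by a single test. With $n=k|\Sigma(S)|$, the learner may return any candidate $s$ such that
$$
\mathcal L(s)^{\le 2n}\ \subseteq\ S\ \subseteq\ \mathcal L(s). \tag{$\star$}
$$
Two candidates that pass $(\star)$ have the same words up to length $2n$, and are therefore equivalent by a classical argument of Moore [1956]. Hence neither duplicates nor the order of the search matter. The characteristic sample needs no construction, since it is the left-hand side of $(\star)$ for the target.

A size bound as in stage (i) is still needed. We obtain it by counting the nodes of a smallest expression for the *marked* language. The identities involved are those behind the original rewrite rules. Determinism, however, depends only on the marked language, so it need not be checked rule by rule, and no grammar of normal forms is required.

Section 3 proves the size bound and the version of Moore's argument that we use. The only result taken without proof is the standard Glushkov translation of expressions into automata. Section 4 proves Theorem 1.4 and shows that the length in item (3) is optimal.

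## 2. RELATED WORK

**DTD inference.** The closest work is that of Bex et al. [2010], and we know of no other published proof of their theorem for general $k$. Their practical algorithm ranks candidates by the number of words accepted up to roughly twice the number of positions. That measure plays no role in their learnability proof, but its cutoff is close to ours. For $k=1$, efficient learners were given by Bex et al. [2006] and by Freydenberger and Kötzing [2015].

**Learning from positive data.** The general method for a finite class is to return an inclusion-minimal language containing the sample, and stages (ii)–(iv) implement it. Avellaneda and Petrenko [2018] apply the same principle to automata of bounded size. Our test follows a different classical pattern, namely the tell-tale condition $T_L\subseteq S\subseteq L$ of Angluin [1980]. Tell-tales in general only exclude proper sublanguages. The sets in $(\star)$ exclude every inequivalent candidate, which is why we can ignore the order of the search.

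**Short words of automata.** That short words determine a deterministic automaton of bounded size, up to equivalence, is due to Moore [1956]. Trakhtenbrot and Barzdin [1973] reconstruct automata from their behavior on all words up to a given length. More recently, Bordais and Neider [2025] used Moore's bound to find inclusion-minimal automata by minimizing the number of short accepted words. Flammarion et al. [2026] identify automata of bounded size by combining an ordered traversal of the candidates with a record of the short examples. We claim no novelty for the use of short words as such. Our contribution is the resulting proof for deterministic $k$-OREs and the exact length required.

**Size of expressions.** It is well known that an unrestricted regular expression can be simplified to size linear in its number of positions; see Gruber and Gulan [2010] for sharp bounds. Lemma 3.2 is a crude version that retains determinism and the occurrence bound.

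## 3. BASIC RESULTS

In this section we show that a deterministic $k$-ORE may be assumed to be small, and that its short words determine its language. We first state the properties of the Glushkov automaton that we need.

**Proposition 3.1** ([Brüggemann-Klein 1993; Brüggemann-Klein and Wood 1998]). *From a constant-free expression $r$ one can compute in polynomial time a finite automaton $G_r$, without $\varepsilon$-transitions, that accepts $\mathcal L(r)$. Its states are the positions of $r$ and one initial state, which no transition enters. The expression $r$ is deterministic if and only if $G_r$ has at most one transition for each state and symbol.*

The construction is usually stated with the Kleene star. It treats $r?$ as $r+\varepsilon$, and $r^+$ as $r^*$ except that the empty word is not added.

**Lemma 3.2.** *Every deterministic $k$-ORE $r$ with $\mathcal L(r)\not\subseteq\{\varepsilon\}$ is equivalent to a constant-free deterministic $k$-ORE $s$ with $\Sigma(s)\subseteq\Sigma(r)$ and of size at most $6k|\Sigma(s)|$.*

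*Proof.* Among the expressions that define $\mathcal L(\overline r)$ and use only symbols of $\overline r$, each at most once, let $t$ have least size. By minimality:

- No operand in $t$ is a constant. An operator applied to a constant (and to a second operand $u$, if it is binary) could be replaced by one of the smaller expressions $\emptyset$, $\varepsilon$, $u$, or $u?$.
- No three unary operators are stacked in $t$. Such a stack applied to $u$ could be replaced by $u?$, $u^+$, or $(u^+)?$.

As $t$ is not itself a constant, it is constant-free. If it has $\ell$ leaves, then it has $\ell-1$ binary nodes. At most two unary nodes are stacked directly above each of these $2\ell-1$ nodes, so $t$ has size less than $6\ell$.

Erase the superscripts in $t$ to obtain $s$. This is a $k$-ORE over $\Sigma(r)$ equivalent to $r$, and $\ell\le k|\Sigma(s)|$. Up to a one-to-one renumbering of the copies of each symbol, $\mathcal L(\overline s)$ is $\mathcal L(t)=\mathcal L(\overline r)$. Hence $s$ is deterministic. ∎

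**Lemma 3.3.** *Let $r$ and $s$ be constant-free deterministic expressions with at most $n$ positions each.*

- *(a) Every symbol of $r$ occurs in a word of $\mathcal L(r)^{\le2n}$.*
- *(b) If $\mathcal L(r)^{\le 2n}=\mathcal L(s)^{\le 2n}$, then $\mathcal L(r)=\mathcal L(s)$.*

*Proof.* (a) Since $r$ does not contain $\emptyset$, each of its symbols $a$ occurs in some word of $\mathcal L(r)$. Let $uav$ be a shortest such word. Its run in $G_r$ enters no position twice while reading $u$, and none twice while reading $av$, for otherwise a loop could be cut out of $u$ or $v$. So $|u|\le n$ and $|av|\le n$.

(b) This is Moore's argument. Put $G_r$ and $G_s$ side by side, and direct all missing transitions to one common rejecting sink. Every transition then ends in the set $Q$ of non-initial states, and $|Q|\le 2n+1$. For $p,q\in Q$, write $p\sim_i q$ if the same words of length less than $i$ are accepted from $p$ and from $q$.

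The relation $\sim_0$ has one class, and each $\sim_{i+1}$ refines $\sim_i$. Hence ${\sim_i}={\sim_{i+1}}$ for some $i\le 2n$. For this $i$, if $p\sim_i q$ then $p$ and $q$ are both accepting or both rejecting, and their successors under any symbol are again related by $\sim_i$. Thus $p$ and $q$ accept the same words of every length.

By hypothesis, for each symbol $a$ the $a$-successors of the two initial states are related by $\sim_{2n}$, and hence by $\sim_i$. So $r$ and $s$ accept the same non-empty words. They agree on $\varepsilon$ by hypothesis. ∎

## 4. THE LEARNING ALGORITHM

The learner tries the small expressions in any fixed order and stops as soon as one passes $(\star)$.

> **Algorithm 1** ($M$)
>
> **Input:** a sample $S$. **Output:** a deterministic $k$-ORE accepting every word of $S$.
>
> 1. **if** $S=\emptyset$ **return** $\emptyset$; **if** $S=\{\varepsilon\}$ **return** $\varepsilon$
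> 2. let $\Sigma(S)=\{a_1,\dots,a_m\}$ and $n=km$
> 3. **for** each constant-free deterministic $k$-ORE $s$ over $\Sigma(S)$ of size at most $6n$
> 4. &emsp; **if** $\mathcal L(s)^{\le 2n}\subseteq S\subseteq\mathcal L(s)$ **return** $s$
> 5. **return** $((a_1+\dots+a_m)^+)?$

### 4.1 Correctness and Running Time

*Proof of Theorem 1.4.* Every output is a deterministic $k$-ORE whose language contains $S$; in line 5 it is a 1-ORE for $\Sigma(S)^*$. So $M$ is sound.

For completeness, let $r$ be a deterministic $k$-ORE, let $S_r$ be as in item (3), and let $S_r\subseteq S\subseteq\mathcal L(r)$. If $\mathcal L(r)\subseteq\{\varepsilon\}$, then $S=\mathcal L(r)$ and line 1 answers correctly. Otherwise, replace $r$ by the expression given by Lemma 3.2. This preserves $\mathcal L(r)$ and does not enlarge $S_r$.

By Lemma 3.3(a) we have $\Sigma(S)=\Sigma(r)$, so line 2 computes $n=k|\Sigma(r)|$. Thus $r$ is among the candidates of line 3, and it passes the test of line 4 by the assumption on $S$. Consequently $M$ returns some $s$ that passes this test, and
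$$
\mathcal L(s)^{\le 2n}=S^{\le 2n}=\mathcal L(r)^{\le 2n}.
$$
Both expressions have at most $n$ positions, so they are equivalent by Lemma 3.3(b). This proves (1) and (3).

For (2), write candidates in postfix notation, as strings of length at most $6n$ over $m$ symbols and four operators. There are at most $(m+5)^{6n}$ such strings. By Proposition 3.1, polynomial time suffices to check that a string denotes a deterministic $k$-ORE $s$ and to build $G_s$. To execute line 4, run $G_s$ on the words of $S$. Then run it on the at most $(m+1)^{2n}$ words over $\Sigma(S)$ of length at most $2n$, looking up each accepted word in $S$. The total time is at most $(m+5)^{8n}\cdot\mathrm{poly}(k,\|S\|)$. ∎

For example, let $k=2$ and $r=a\cdot a?\cdot b^+$, so that $2n=8$. The sample $S_r$ consists of the thirteen words $ab,\dots,ab^7$ and $aab,\dots,aab^6$.

Since $M$ holds only one candidate and one test word at a time, it also runs in space polynomial in $k$ and $\|S\|$.

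### 4.2 The Length Bound Is Optimal

The next observation is not needed for Theorem 1.4. It shows that the cutoff in item (3) cannot be lowered, whatever the learner and its running time.

**Proposition 4.1.** *Let $k,m\ge1$, let $a_1,\dots,a_m\in\Sigma$ be distinct, and let $w=a_1^k\cdots a_m^k$. For every algorithm that learns the deterministic $k$-OREs, every characteristic sample for $w^+$ contains a word of length at least $2km$.*

*Proof.* Both $w$ and $w^+$ are $k$-OREs. They are deterministic because every word in their marked languages is a power of $\overline w$. A characteristic sample for $w^+$ with no word of length at least $2km$ would be a subset of $\{w\}$, as is any characteristic sample for $w$. The output on the sample $\{w\}$ would then be equivalent to both $w$ and $w^+$, which is impossible. ∎

## 5. CONCLUSIONS

For fixed $k\ge1$, the learnability of deterministic $k$-OREs follows from two elementary facts: the target has a small expression, and its short words determine its language. A learner can therefore judge each candidate against the sample alone. For a target over $m$ symbols it needs only the words of length at most $2km$, and this length is optimal in the worst case.

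Like the learner in the original proof, Algorithm 1 is of theoretical interest only. It must be given $k$, its search is exponential, and its characteristic samples may contain exponentially many words. Unlike the original learner, it need not return an inclusion-minimal language when the sample is incomplete, a property that the theorem does not require.
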